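\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PMDE}{\mathrm{PMDE}}

\title{A Counting Proof that PMDE Minimizes Blockage\\ in a Payment Channel with Fixed Transaction Amounts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment channel can execute a transaction only if the sender's side holds enough funds. When transactions may wait until a deadline, the amount rejected depends on how they are scheduled. For a single channel with unlimited buffers and transactions of one fixed amount, Papadis and Tassiulas showed that their policy PMDE (Process or Match on Deadline Expiration) minimizes the total rejected amount at all times and on every sample path. Their proof turns an arbitrary policy into PMDE through a sequence of couplings, each built by a long case analysis. We give a short, self-contained proof that compares the two policies directly. It uses one counting identity and one observation about the moments at which PMDE runs out of funds. The argument also shows that, in the same setting, PMDE minimizes the rejected amount in each direction separately.
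\end{abstract}

\section{Introduction}

Payment channels let two users of a blockchain pay each other repeatedly without recording each payment on the chain. The users lock up funds once, and every payment shifts part of those funds from one side to the other. A run of payments in one direction therefore empties one side, and further payments in that direction fail until funds flow back.

Papadis and Tassiulas \cite{PT21} proposed that transactions wait in buffers, each until its own deadline, and asked how the channel should then schedule them. Their policy PMDE acts only when a transaction expires. If the sender cannot pay at that moment, PMDE obtains the funds by executing the most urgent transaction waiting on the other side, if there is one. Their main theorem \cite[Theorem~1]{PT21} concerns a single channel with unlimited buffers and equal transaction amounts. It states that, at any time and on any sample path, no policy has rejected less than PMDE.

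The proof in \cite{PT21}, which is the only one we know of, has three stages. It first reduces to policies that act only at expirations. It then changes the first decision of such a policy to that of PMDE and repairs all later decisions, through a case analysis with thirteen branches on four levels. Finally, it iterates this construction and passes to a limit.

In this work we leave the competing policy untouched and count instead. A node that lacks funds can either lose a transaction of its own or draw on an opposite transaction ahead of time. We add the two kinds of events into one counter, the \emph{shortfall} of the node, and show that PMDE's shortfall never exceeds the competitor's. At the first moment it did, both sides of the channel would have to be out of funds together. Our contributions are as follows:
\begin{itemize}
\item We prove the theorem of \cite{PT21} in full, from two lemmas of a few lines each. The proof constructs no auxiliary policy and takes no limit.
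\item Under the same assumptions, and with no further work, we obtain the inequality for each direction of the channel separately.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the theorem, and then considers the channel without buffers. Section~\ref{sec:related} discusses earlier work, including the sources of the ideas we use, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:model}

We use the model of \cite{PT21} with a fixed transaction amount $v>0$.

\paragraph{Transactions.}
A channel joins nodes $A$ and $B$, whose balances $Q^A$ and $Q^B$ start at arbitrary nonnegative values. For $X\in\{A,B\}$, an \emph{$X$-transaction} is a request to move $v$ from $X$ to the other node. It has an arrival time $t_n\ge0$, a deadline $\tau_n\ge t_n$, and a maximum buffering time $\tau_n-t_n$. On arrival it joins the buffer of $X$, which has unlimited size. Transactions that are in the buffers initially count as arriving at time $0$.

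We fix one sample path. We assume only that it has finitely many arrivals in each bounded interval, as the paths of a point process almost surely do. Each bounded interval then also contains finitely many deadlines.

\paragraph{Policies.}
At any time a policy may execute or drop any number of buffered transactions, one after another. Executing an $X$-transaction requires $Q^X\ge v$. A transaction that is not executed is dropped, at its deadline at the latest. We place no other restriction on a policy, which may even know the future. Arrivals at time $t$ enter the buffers before any decision at time $t$, and a quantity ``at time $t$'' is measured after all decisions at that time.

Let $R_X^\pi(t)$ be the total amount of the $X$-transactions that policy $\pi$ drops during $[0,t]$. The \emph{blockage} is $R^\pi(t)=R_A^\pi(t)+R_B^\pi(t)$. The \emph{throughput} $S^\pi(t)$ is the total amount executed during $[0,t]$.

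\paragraph{Balances in units of $v$.}
Write $q_X=\lfloor Q^X/v\rfloor$, with initial value $q_X^0$. Executing an $X$-transaction requires $q_X\ge1$, and it moves one unit from $q_X$ to the other node. Hence, under every policy,
\begin{equation}
\label{eq:capacity}
q_A(t)\ge0,\qquad q_B(t)\ge0,\qquad q_A(t)+q_B(t)=c,\qquad\text{where } c=q_A^0+q_B^0 .
\end{equation}

\section{Blockage-optimal scheduling in a payment channel}
\label{sec:main}

\subsection{General case: channel with buffers}

Algorithm~\ref{alg:pmde} is the policy PMDE of \cite{PT21}, with the treatment of simultaneous events made explicit. Ties, both in the choice of $p$ and in the choice of its partner, may be broken arbitrarily.

\begin{algorithm}[ht]
\DontPrintSemicolon
add the transactions arriving at time $t$ to their buffers\;
\While{some buffered transaction $p$ has deadline $t$}{
  let $X$ be the sender of $p$ and $Y$ the other node\;
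  \uIf{$q_X\ge1$}{execute $p$\;}
  \uElseIf{$q_Y\ge1$ and the buffer of $Y$ is not empty}{
    execute a buffered $Y$-transaction with the earliest deadline (the \emph{partner} of $p$)\;
    execute $p$\;}
  \Else{drop $p$\;}
}
\caption{The actions of PMDE at time $t$}
\label{alg:pmde}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Consider a single channel with unlimited buffers and a fixed transaction amount, as in Section~\ref{sec:model}. For every initial state, every sample path with finitely many arrivals in bounded intervals, every policy $\pi$ and every $t\ge0$,
\[
R_A^{\PMDE}(t)\le R_A^\pi(t)\qquad\text{and}\qquad R_B^{\PMDE}(t)\le R_B^\pi(t).
\]
In particular, $R^{\PMDE}(t)\le R^\pi(t)$.
\end{theorem}

The last inequality is Theorem~1 of \cite{PT21}. For the proof we use three counts, defined for any policy, any time $t\ge0$ and any \emph{horizon} $T\in[t,\infty]$:
\begin{itemize}
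\item $M_X(t)$ is the number of \emph{missed} $X$-transactions, those with deadline at most $t$ that were not executed;
\item $K_X(t,T)$ is the number of $X$-transactions with deadline in $(t,T]$ that, by time $t$, have arrived but have not been executed;
\item $E_X(t,T)$ is the number of $X$-transactions with deadline after $T$ that have been executed by time $t$.
\end{itemize}
The \emph{shortfalls} of the two nodes are
\[
L_A(t,T)=M_A(t)+E_B(t,T),\qquad L_B(t,T)=M_B(t)+E_A(t,T).
\]
Thus a node is charged for each transaction of its own that is missed, and for each opposite transaction brought forward from beyond the horizon. Neither event can be undone. So, under every policy, $L_X(\cdot,T)$ is a nondecreasing step function on $[0,T]$. We set it to zero before time $0$, and say that it \emph{rises} at $t$ if it jumps there.

We need two lemmas. Each also holds with $A$ and $B$ exchanged. The first expresses conservation of funds in terms of shortfalls.

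\begin{lemma}
\label{lem:identity}
For $t\le T$ there is a number $\gamma(t,T)$, the same for all policies, such that
\[
L_A(t,T)-L_B(t,t)=q_A(t)+K_B(t,T)+\gamma(t,T).
\]
\end{lemma}

\begin{proof}
Let $a$ be the number of $A$-transactions with deadline at most $t$. Let $b$ be the number of $B$-transactions with arrival time at most $t$ and deadline at most $T$. The numbers of $A$-transactions and of $B$-transactions executed by time $t$ are, respectively,
\[
a-M_A(t)+E_A(t,t)\qquad\text{and}\qquad b-M_B(t)-K_B(t,T)+E_B(t,T).
\]
The second number minus the first equals $q_A(t)-q_A^0$. This is the claimed identity, with $\gamma(t,T)=a-b-q_A^0$.
\end{proof}

The second lemma says that PMDE lets a shortfall rise only when the right-hand side of this identity is as small as it can be.

\begin{lemma}
\label{lem:boundary}
Let $c\ge1$. Under PMDE, if $L_A(\cdot,T)$ rises at a time $t\le T$, then $q_A(t)=K_B(t,T)=0$.
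\end{lemma}

\begin{proof}
Some pass through the loop at time $t$ drops an $A$-transaction or executes a $B$-transaction with deadline after $T$. Such a $B$-transaction does not expire at $t$, so it is executed as a partner. In either case the pass handles an $A$-transaction and begins with
\begin{equation}
\label{eq:empty}
q_A=0\quad\text{and no buffered $B$-transaction with deadline at most $T$.}
\end{equation}
Indeed, a partner has the earliest deadline in its buffer, and since $q_B=c\ge1$, a drop occurs only if the buffer of $B$ is empty.

A pass that handles an $A$-transaction preserves \eqref{eq:empty}, because it either drops that transaction or executes one transaction in each direction. While \eqref{eq:empty} holds, no buffered $B$-transaction expires at $t$. So \eqref{eq:empty} still holds when the loop ends. As PMDE drops nothing before its deadline, any transaction counted by $K_B(t,T)$ would still be buffered. Hence $K_B(t,T)=0$.
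\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_X(t,T)=L_X^{\PMDE}(t,T)-L_X^\pi(t,T)$. We claim that $\Delta_X(t,T)\le0$ for both nodes $X$ and all $t\le T$. If $c=0$, no policy can execute anything and $\Delta_X=0$. So let $c\ge1$, and suppose that the claim fails.

Each $\Delta_X(\cdot,T)$ starts from zero and can increase only when $L_X^{\PMDE}(\cdot,T)$ rises. Rises occur only at deadlines, of which a bounded interval has finitely many. There is thus an earliest time $t$ such that $\Delta_X(t,T)>0$ for some node $X$ and some $T\ge t$. Moreover, for \emph{every} such pair $(X,T)$, the shortfall $L_X^{\PMDE}(\cdot,T)$ rises at $t$.

By symmetry, assume $\Delta_A(t,T)>0$. Lemma~\ref{lem:boundary} gives $q_A^{\PMDE}(t)=K_B^{\PMDE}(t,T)=0$. Subtracting the identities of Lemma~\ref{lem:identity} for the two policies, we obtain
\[
\Delta_B(t,t)=\Delta_A(t,T)+q_A^\pi(t)+K_B^\pi(t,T)>0 .
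\]
So $L_B^{\PMDE}(\cdot,t)$ also rises at $t$, and Lemma~\ref{lem:boundary} for node $B$ gives $q_B^{\PMDE}(t)=0$. By \eqref{eq:capacity} we get $c=0$, a contradiction. This proves the claim.

Taking $T=\infty$ in the claim gives
\begin{equation}
\label{eq:missed}
M_X^{\PMDE}(t)\le M_X^\pi(t)\qquad\text{for } X\in\{A,B\} \text{ and all } t\ge0 .
\end{equation}
PMDE drops transactions only at their deadlines, while $\pi$ may also drop them sooner. Therefore
\[
R_X^{\PMDE}(t)=vM_X^{\PMDE}(t)\le vM_X^\pi(t)\le R_X^\pi(t). \qedhere
\]
\end{proof}

Because PMDE postpones executions, it need not have the largest throughput at a given instant, as noted in \cite{PT21}. If the buffering times are bounded, so is its lag.

\begin{corollary}
\label{cor:throughput}
In the setting of Theorem~\ref{thm:main}, suppose that every maximum buffering time is at most $d$. Then $S^\pi(t)\le S^{\PMDE}(t+d)$ for every policy $\pi$ and every $t\ge0$.
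\end{corollary}

\begin{proof}
Consider the transactions with deadline at most $t+d$. They include all those that $\pi$ executes by time $t$. By \eqref{eq:missed}, PMDE executes at least as many of them as $\pi$ does, and it does so by time $t+d$.
\end{proof}

\subsection{Special case: channel without buffers}
\label{sec:nobuffers}

Suppose that all buffering times are zero and that transactions arrive one at a time. PMDE then executes a transaction on arrival if it can, and drops it otherwise. This is the policy PFI (Process Feasible Immediately) of \cite{PT21}. Theorem~\ref{thm:main} and Corollary~\ref{cor:throughput} with $d=0$ show that, for fixed amounts, PFI minimizes blockage and maximizes throughput at all times. This recovers \cite[Corollary~1]{PT21}.

This case also explains the proof. The counts $K_X$ and $E_X$ vanish, and Lemma~\ref{lem:identity} becomes
\[
q_A(t)=\bigl(q_A^0+N_B(t)-N_A(t)\bigr)+M_A(t)-M_B(t),
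\]
where $N_X(t)$ is the number of arrivals at $X$ during $[0,t]$. The path in parentheses is kept inside $[0,c]$ by the upward pushes $M_A$ and the downward pushes $M_B$. PFI pushes up only at $0$ and down only at $c$, so it is the classical two-sided regulator \cite{Harrison,KLRS07}. With buffers, the shortfalls take over the role of the pushes.

\section{Related work}
\label{sec:related}

The closest work is that of Papadis and Tassiulas \cite{PT21}, to whom the model, the policy PMDE and the inequality for the total blockage are due. A conference version appeared as \cite{PT22}; our comparisons and numbering refer to \cite{PT21}. Their proof follows the method of successive policy modification used by Tassiulas and Ephremides \cite{TE93}. We use none of their lemmas.

Two ideas in our proof come from queueing theory. The first is that a regulator which pushes only at the boundary pushes least, together with the standard practice of proving such comparisons at the first time they could fail. For the two-sided regulator, see Harrison \cite{Harrison} and Kruk, Lehoczky, Ramanan and Shreve \cite{KLRS07}. The second is to describe earliest-deadline-first (EDF) service by a family of balance equations, one for each deadline threshold. Atar, Biswas, Kaspi and Ramanan \cite{ABKR} develop this into a Skorokhod map on measure-valued paths, and show that EDF minimizes reneged work within a large class of policies. An earlier optimality proof for EDF, by policy modification, is in \cite[Theorem~5.1]{KLRS11}. These EDF results concern a queue whose service capacity is given. In a payment channel, each queue is served by the transactions of the other. The step specific to this paper is the definition of the shortfalls, which ties the two queues together through Lemma~\ref{lem:identity}.

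Unequal amounts lead to different questions. Without buffers, Avarikioti, Wang and Wattenhofer \cite{AWW} show that maximizing the number of executed transactions is NP-hard even offline. Bienkowski et al.\ \cite{BDDPS} study the online problem, and obtain logarithmic upper and lower bounds on the competitive ratio when the amounts lie in a suitable range. Theorem~\ref{thm:main} does not extend to unequal amounts, as an example in \cite{PT21} shows.

\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof that PMDE minimizes blockage, in total and in each direction, in a single channel with unlimited buffers and a fixed transaction amount. The competing policy enters the comparison only through conservation of funds, nonnegativity of balances and monotonicity of its shortfalls. It would be interesting to know whether similar counters give useful bounds for payments that cross several channels.

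\begin{thebibliography}{9}

\bibitem{ABKR}
R.~Atar, A.~Biswas, H.~Kaspi and K.~Ramanan.
A Skorokhod map on measure-valued paths with applications to priority queues.
\emph{Annals of Applied Probability} 28(1), 2018. arXiv:1604.04874.

\bibitem{AWW}
G.~Avarikioti, Y.~Wang and R.~Wattenhofer.
Algorithmic channel design.
In \emph{ISAAC 2018}, LIPIcs 123, 16:1--16:12, 2018.

\bibitem{BDDPS}
M.~Bienkowski, J.~Dallot, D.~Danelski, M.~Pacut and S.~Schmid.
Competitive transaction admission in PCNs: Online knapsack with positive and negative items.
arXiv:2604.08205, 2026.

\bibitem{Harrison}
J.~M. Harrison.
\emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

\bibitem{KLRS07}
{\L}.~Kruk, J.~Lehoczky, K.~Ramanan and S.~Shreve.
An explicit formula for the Skorokhod map on $[0,a]$.
\emph{Annals of Probability} 35(5):1740--1768, 2007.

\bibitem{KLRS11}
{\L}.~Kruk, J.~Lehoczky, K.~Ramanan and S.~Shreve.
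Heavy traffic analysis for EDF queues with reneging.
\emph{Annals of Applied Probability} 21(2), 2011. arXiv:1104.1047.

\bibitem{PT21}
N.~Papadis and L.~Tassiulas.
State-dependent processing in payment channel networks for throughput optimization.
arXiv:2103.17207, 2021.

\bibitem{PT22}
N.~Papadis and L.~Tassiulas.
Payment channel networks: Single-hop scheduling for throughput maximization.
In \emph{IEEE INFOCOM}, 2022.

\bibitem{TE93}
L.~Tassiulas and A.~Ephremides.
Dynamic server allocation to parallel queues with randomly varying connectivity.
\emph{IEEE Transactions on Information Theory} 39(2):466--478, 1993.

\end{thebibliography}

\end{document}
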